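# Learning Unbounded Quantum Hamiltonians from Gibbs States in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a Hamiltonian from copies of its Gibbs state when the interactions are unbounded operators, as they are for bosons. Efficient algorithms exist at every temperature for spin systems, but their cost is exponential in the norm of a local term. For bosons, the guarantees we know of are restricted to quadratic Hamiltonians. We remove this restriction. Consider a Hamiltonian of degree $k$ on $n$ modes, with an unknown interaction graph of bounded degree, whose thermal occupation numbers have stretched-exponential tails. We recover every coefficient to accuracy $\epsilon$ using $e^{O(\beta)}n^{O(k)}\tilde O(\epsilon^{-2})$ copies and quantum time, for any inverse temperature $\beta\ge1$. We prove the tail condition, uniformly in $n$ and $\beta$, for Bose–Hubbard models and more generally whenever on-site repulsion dominates. The exponential dependence on $\beta$ and the factor $\epsilon^{-2}$ are both necessary. The algorithm is a semi-gradient rule whose analysis uses no bound on the speed of information propagation.

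## 1 Introduction

A basic task in learning graphical models is to recover interactions from equilibrium data. In the quantum version, the data are copies of a Gibbs state $\rho\propto e^{-\beta H}$, and the learner must output the coefficients of $H$.

For systems with finite-dimensional sites this task is now well understood. Anshu et al. (2021) showed that polynomially many copies suffice on lattices. Haah, Kothari and Tang (2022) gave an optimal algorithm at high temperature, and Bakshi et al. (2024a) obtained polynomial time at every fixed temperature. Later algorithms test thermal equilibrium locally (Chen, Anshu and Nguyen 2025; Bergamaschi 2026; Wang, Ye and Chen 2026). On qubit lattices they need $\tilde O(e^{O(\beta)}\epsilon^{-2}\log n)$ copies (Yang 2026). An unknown interaction graph can be found at high temperature (Lewis, Tang and Wright 2026), and on lattices in time $n^{\mathrm{poly}(\beta)}$ (Bergamaschi 2026). The dense SYK model is also learnable (Anshu et al. 2026; Schmidhuber and Zlokapa 2026).

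Cold bosonic atoms, optical modes and superconducting cavities fall outside these results, because every term of their Hamiltonian has infinite norm. Fanizza, Rouzé and Stilck França (2024) learn quadratic bosonic Hamiltonians, whose Gibbs states are determined by a mean and a covariance matrix. Interacting bosons can be learned from controlled real-time evolution (Li et al. 2024). We know of no polynomial bound, on either time or copies, for learning them from a Gibbs state.

This paper gives such a bound. The natural first step is to keep at most $M$ particles in each mode. The terms then have norm up to $M^{k/2}$, where $M$ must grow with $n$ and $1/\epsilon$, so we cannot afford a cost exponential in that norm. Nor can we rely on a finite propagation speed, which interacting bosons need not have (Eisert and Gross 2009).

We avoid both difficulties by separating optimization from identification. First, we give a learning rule that drives a fixed seminorm of the error to zero, at a cost *polynomial* in the norm of the hypothesis. Second, we use the canonical commutation relations to convert that seminorm into coefficient errors. Only the second step has an exponential cost. It involves moments of the true state and does not depend on $M$.

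## 2 Background

Mode $i\in[n]$ has Hilbert space $\ell^2(\mathbb N)$, lowering operator $b_i|x\rangle=\sqrt x\,|x-1\rangle$, and number operator $N_i=b_i^\dagger b_i$. Let $\mathcal D$ be the span of the Fock states $|x\rangle$, $x\in\mathbb N^n$. For $a=(\mu,\nu)\in\mathbb N^n\times\mathbb N^n$, define the normal-ordered monomial
$$E_a:=\prod_i (b_i^\dagger)^{\mu_i}b_i^{\nu_i}.$$
Its degree is $|a|:=\sum_i(\mu_i+\nu_i)$, and its adjoint has index $\bar a=(\nu,\mu)$. We write $a\ni i$ if $\mu_i+\nu_i>0$.

Let $\mathcal I$ be the set of indices with $1\le|a|\le k$, and let $m:=|\mathcal I|\le(2n+1)^k$. The parameter space
$$\Theta:=\{\theta\in\mathbb C^{\mathcal I}:\theta_{\bar a}=\overline{\theta_a}\}$$
is a real Euclidean space of dimension $m$. For $\theta\in\Theta$ put
$$H(\theta):=\sum_a\theta_aE_a,\qquad \|\theta\|_{\rm loc}:=\max_i\sum_{a\ni i}|\theta_a|.$$
The parts of $\theta$ of degree $j$ and of degree above $j$ are $\theta_{=j}$ and $\theta_{>j}$. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms.

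### Learning from a Gibbs State

The true Hamiltonian is $H=H(\theta^*)$. We assume that $|\theta^*_a|\le1$ and that each mode occurs in at most $d$ monomials with nonzero coefficient. The learner is not told which monomials these are. We take $\beta\ge1$, since a smaller $\beta$ can be absorbed into $\theta^*$. Some stability condition is needed for a Gibbs state to exist, and we use the following one.

**Assumption 1.** *$H$ is bounded below on $\mathcal D$, and its Friedrichs extension has $Z:=\operatorname{Tr}e^{-\beta H}<\infty$. For some $K\ge1$, the state $\rho:=e^{-\beta H}/Z$ satisfies*
$$\big(\operatorname{Tr}\rho\,(1+N_i)^q\big)^{1/q}\le Kq^K\qquad\text{for all modes }i\text{ and integers }q\ge1.$$

For the standard models this can be checked from the coefficients. Call $E_a$ *diagonal* if $\mu=\nu$.

**Definition 1.** Let $k=2r$ and $u>0$. The Hamiltonian is *$u$-repulsive* if two conditions hold at every mode $i$:

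1. The coefficient of $(b_i^\dagger)^rb_i^r$ is at least $u$.
2. Apart from diagonal monomials with nonnegative coefficients, the degree-$k$ monomials containing $i$ have total absolute coefficient at most $u/8$.

For $k=4$ this includes the repulsive Bose–Hubbard model on any bounded-degree graph. One may add arbitrary drives, squeezing, cubic terms and repulsive density–density interactions. Particle number need not be conserved.

**Proposition 1.** *Every $u$-repulsive Hamiltonian satisfies Assumption 1 for all $\beta\ge1$, with $K$ depending only on $k,d,u$.*

The learner knows $k,d,K,\beta$ and receives independent copies of $\rho$. For a cutoff $M$ of its choice, it may test whether $N_i\le M$ and, if so, move mode $i$ into $\lceil\log_2(M+1)\rceil$ qubits at cost $\mathrm{poly}(M)$. All remaining work is counted in elementary quantum and classical gates.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm, measuring one copy at a time, whose output $\hat\theta$ satisfies*
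$$\|\hat\theta-\theta^*\|_\infty\le\epsilon\qquad\text{and}\qquad\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta^*$$
*with probability at least $1-\delta$. Its number of copies and its running time are at most*
$$e^{C\beta}\,n^{c_0k}\,\epsilon^{-2}\log^C\frac1{\epsilon\delta},$$
*where $c_0$ is an absolute constant and $C$ depends only on $k,d,K$.*

In particular, the interaction graph is recovered exactly when all nonzero coefficients exceed $\epsilon$ in magnitude. The exponent of $n$ does not depend on the temperature, and for repulsive Hamiltonians the time stays polynomial up to $\beta=O(\log n)$. A two-point argument, as in Haah, Kothari and Tang (2022), shows that this range cannot be extended.

**Proposition 2.** *Let $\epsilon\le1/6$. Learning a $1$-repulsive quartic Hamiltonian on one mode to accuracy $\epsilon$, with probability $2/3$, requires $\Omega\big(e^{\beta/2}/(\beta\epsilon)^2\big)$ copies.*

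From here on, $C$ and $c$ denote positive constants that depend only on $k,d,K$ and may change between occurrences.

## 3 The Detailed Balance Approach

We first work in finite dimension, with no locality. Let $\sigma\propto e^{-G^*}$ be the data state, let $G$ be a Hermitian hypothesis, and put $\Delta:=G-G^*$. For complex $z$ write $A(z):=e^{izG}Ae^{-izG}$.

If $G=G^*$, then $\sigma A(-i)=A\sigma$ for every matrix $A$. This is the Kubo–Martin–Schwinger form of detailed balance, which Bakshi et al. (2024a) and Chen, Anshu and Nguyen (2025) use to test a hypothesis. We use its residual to update the hypothesis.

Given a matrix $B$, choose
$$A:=\tfrac12\big(1-\tanh(\mathrm{ad}_G/2)\big)B,\qquad\text{so that}\qquad A(-i)=B-A.$$
Here $\mathrm{ad}_G=[G,\cdot]$. The probability density $h(s)=\frac2\pi\log\coth\frac{\pi|s|}2$ has Fourier transform $\tanh(\omega/2)/(\omega/2)$; it is the kernel of quantum belief propagation (Hastings 2007). Hence
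$$A=\tfrac12B-\tfrac14\int h(s)\,[G,B](s)\,ds.\tag{1}$$
Both $A$ and $A(-i)$ therefore require only real-time evolution.

With the probability density $g(t):=1/(\pi\cosh t)$, define for Hermitian $O$
$$F_{G,B}(O):=\operatorname{Re}\int g(t)\operatorname{Tr}\Big([O,A(t)]^\dagger\big(\sigma A(t-i)-A(t)\sigma\big)\Big)dt.\tag{2}$$
This is real-linear in $O$, and it is the expectation in $\sigma$ of an observable known to the learner.

To measure progress, let $\pi_x$ be the eigenvalues of $\sigma$. In an eigenbasis of $\sigma$, define
$$\|V\|_\wedge^2:=\sum_{x,y}\min(\pi_x,\pi_y)\,|V_{xy}|^2.$$
This norm satisfies $\|V^\dagger\|_\wedge=\|V\|_\wedge\le\|V\|$.

**Theorem 2.** *Suppose $\|B\|\le1$, $\|G\|\le L$ and $\|\Delta\|\le D$, where $L\ge1$ and $D>0$. Then $F_{G,B}(\Delta)\ge0$, and*
$$\max\big\{F_{G,B}(\Delta),\,F_{G,B^\dagger}(\Delta)\big\}\ \ge\ \frac{\|[\Delta,B]\|_\wedge^4}{2^{18}L^4D^2}.$$

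The proof writes $F_{G,B}(\Delta)$ as an integral of squares. That identity is modeled on the entropy production formulas of Carlen and Maas (2017) and Bergamaschi, Chen and Vazirani (2025). Learning from a failure of stationarity goes back to contrastive divergence (Hinton 2002). Bergamaschi (2026) and Yang (2026) use this principle on qubit lattices, the latter with projected stochastic gradient descent.

Two features of Theorem 2 matter here. It loses only a polynomial in $L$, and the norm on its right-hand side does not depend on the hypothesis. We therefore need no control on the dynamics or the Gibbs state of $G$.

## 4 An Efficient Learner for Unbounded Interactions

Three obstacles separate Theorem 2 from Theorem 1.

**Infinite dimension.** The update (2) needs matrices, and a bosonic hypothesis may not even be bounded below.

**A weak norm.** The norm $\|\cdot\|_\wedge$ gives exponentially small weight to transitions with a large change of energy.

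**Dense iterates.** The true Hamiltonian is sparse, but intermediate hypotheses are not.

The following subsections resolve them in this order.

### The Cutoff Learning Rule

Let $\Pi$ project onto the Fock states with all $N_i\le M$. Write $O^\Pi:=\Pi O\Pi$, viewed as a matrix on the range of $\Pi$. From now on,
$$G^*:=\beta H^\Pi,\qquad Z_M:=\operatorname{Tr}e^{-G^*},\qquad\sigma:=e^{-G^*}/Z_M.$$

**Lemma 1.** *There are constants $C,c$ such that, for $M\ge\max\{6k,(C\log(2\beta n))^K\}$,*
$$\|\rho-\sigma\|_1\le e^{-cM^{1/K}}\qquad\text{and}\qquad\max_i\operatorname{Tr}\sigma(1+N_i)^{3k}\le C.$$

Put $G(\theta):=\beta H(\theta)^\Pi$ and $B_a:=M^{-k/2}E_a^\Pi$. By normal ordering, $E_a^\Pi$ is a product of at most $k$ truncated ladder operators, each of norm $\sqrt M$. Thus $\|B_a\|\le1$. Define the update direction $f(\theta)\in\Theta$ by
$$\langle f(\theta),v\rangle=\sum_{a\in\mathcal I}F_{G(\theta),B_a}\big(G(v)\big)\qquad\text{for all }v\in\Theta.$$

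**Lemma 2.** *Let $\|\theta\|_1\le\Gamma$ with $\Gamma\ge2$. Put $L:=\beta M^{k/2}\Gamma$, and let $\eta\in(0,1/2)$. From one copy of $\rho$, in time $\mathrm{poly}(m,L,\log(1/\eta))$, one can produce $\hat f\in\Theta$ with*
$$\|\hat f\|_2\le Q\qquad\text{and}\qquad\|\mathbb E\hat f-f(\theta)\|_2\le Q\big(\|\rho-\sigma\|_1+\eta/2\big),$$
*where $1\le Q=O(m^2L^3)$.*

For a convex set $\mathcal B$ containing $\theta^*$, our learning rule is
$$\theta\leftarrow\operatorname{Proj}_{\mathcal B}\big(\theta-\alpha\hat f\big).\tag{3}$$
The direction $f$ need not be a gradient. Nevertheless, Theorem 2 implies that (3) reduces the error of the averaged iterate in the seminorm
$$\mathcal N(v):=\max_{a\in\mathcal I}\big\|[H(v)^\Pi,E_a^\Pi]\big\|_\wedge.$$

### Reading Off the Coefficients

Commuting a normal-ordered polynomial with a ladder operator differentiates it. Each coefficient therefore appears as the constant term of a nested commutator. We estimate the thermal mean of that commutator by splitting transitions at an energy $\Omega$, as Chen, Anshu and Nguyen (2025) do for spins.

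**Lemma 3.** *Let $M$ be as in Lemma 1. There is $C_1\ge1$, depending only on $k,d,K$, such that for all $v\in\Theta$, $a\in\mathcal I$ and $\Omega>0$,*
$$|v_a|\le C_1\Big(\|v_{>|a|}\|_{\rm loc}+\Big(\frac\beta\Omega+\frac1M\Big)\|v\|_{\rm loc}+e^{\Omega/2}\,\mathcal N(v)\Big).$$

The high-energy error is proportional to $\|v\|_{\rm loc}$. To improve an estimate by a constant factor, it is enough to take $\Omega=O(\beta)$, whatever the values of $M$, $n$ and $\epsilon$.

### Shrinking the Error by Thresholding

Lemma 3 bounds single coefficients in terms of local sums of coefficients. Thresholding turns this back into a bound on local sums, so the argument can be repeated. Bakshi et al. (2024b) use a similar halving scheme for real-time data. Set
$$\lambda:=32dC_1,\qquad\|v\|_\lambda:=\max_{1\le j\le k}\lambda^j\|v_{=j}\|_{\rm loc}.$$

**Algorithm.** Start from $\hat\theta=0$ and $R=R_0:=d\lambda^k$. While $R>\epsilon$:

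1. Run $T$ steps of (3) from $\hat\theta$, with $\mathcal B=\{\theta:\|\theta-\hat\theta\|_\lambda\le R\}$. Let $\bar\theta$ be the average iterate.
2. Set $\hat\theta_a:=\bar\theta_a$ if $|\bar\theta_a|>R\lambda^{-|a|}/(4d)$, and $\hat\theta_a:=0$ otherwise.
3. Halve $R$.

The proof of Theorem 1 specifies $M$, $T$ and $\alpha$, and shows that $\|\hat\theta-\theta^*\|_\lambda\le R$ throughout.

## 5 Conclusion

Interacting bosonic Hamiltonians of bounded degree can be learned from their Gibbs states, together with their interaction graphs, in polynomial time at every fixed temperature. The exponential part of the cost is governed by thermal moments of the true system. Operator norms enter only polynomially, which makes a particle cutoff affordable.

Our bound is polynomial in $n$, whereas $O(\log n)$ copies suffice on qubit lattices. We also use coherent processing of each copy, and we do not know whether heterodyne measurements would suffice. Finally, we verified Assumption 1 for repulsive Hamiltonians only. Theorem 1 applies to other families once their occupation tails are bounded.

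## Supplementary Material

We use two elementary facts throughout.

**Shifts.** A *word* of degree $j\ge1$ is a product of $j$ ladder operators, acting on modes $i_1,\dots,i_j$. A *shift* is obtained from a word by setting some of its Fock matrix entries to zero. Adjoints of shifts are shifts, and so are products of words and copies of $\Pi$.

A shift acts as $X|x\rangle=w(x)|x+y\rangle$ for a fixed $y\in\mathbb Z^n$. Every intermediate occupation is within $j$ of both the initial and the final one. Hence $0\le w(x)\le\prod_l(x_{i_l}+j)^{1/2}$, and the same bound holds with $x+y$ on the right. By the AM–GM inequality, for every state $\tau$,
$$X^\dagger X\le\frac1j\sum_{l}(N_{i_l}+j)^j,\qquad|\operatorname{Tr}\tau X|\le\frac1j\sum_l\operatorname{Tr}\tau\,(N_{i_l}+j)^{j/2}.\tag{4}$$
The second bound also uses $|\tau_{x,x+y}|\le(\tau_{x,x}+\tau_{x+y,x+y})/2$.

**Cutoff states.** The range of $\sigma$ lies in $\mathcal D$. Writing $S$ for the von Neumann entropy, the relative entropy of $\sigma$ with respect to $\rho$ is
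$$-S(\sigma)+\beta\operatorname{Tr}\sigma H+\log Z=\log(Z/Z_M).$$
Pinsker's inequality gives
$$\|\rho-\sigma\|_1^2\le2\log(Z/Z_M).\tag{5}$$

### Proof of Proposition 1

*Existence.* Write $N^{\underline p}=N(N-1)\cdots(N-p+1)=(b^\dagger)^pb^p$. By (4), as forms on $\mathcal D$,
$$H\ge\sum_i\Big(uN_i^{\underline r}-\tfrac u8(N_i+k)^r-d(N_i+k)^{r-1/2}\Big)\ge\sum_i\Big(\tfrac u2N_i-C'\Big),$$
where $C'$ depends only on $k,d,u$. By the min–max principle, the Friedrichs extension has discrete spectrum and $Z<\infty$.

The ranges of $\Pi$ increase with $M$ to the form core $\mathcal D$. Each eigenvalue of $H^\Pi$ therefore decreases to the corresponding eigenvalue of $H$, and $Z_M\to Z$. By (5), $\sigma\to\rho$ in trace norm. By Fatou's lemma, it suffices to bound the moments of $\sigma$ uniformly in $M$. Write $\langle\cdot\rangle$ for expectation in $\sigma$.

*An energy–entropy inequality.* For any matrix $A$,
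$$\langle A^\dagger[G^*,A]\rangle=\sum_{x,y}\pi_y\log\frac{\pi_y}{\pi_x}|A_{xy}|^2\ge\sum_{x,y}(\pi_y-\pi_x)|A_{xy}|^2=\langle A^\dagger A-AA^\dagger\rangle.$$
This is a weak form of the energy–entropy balance inequality (Roepstorff 1976; Araki and Sewell 1977).

Fix an integer $q\ge r$, and put $p:=q-r+1$ and
$$\chi:=\max_l\langle(N_l+2q)^q\rangle^{1/q}.$$
Let $i$ attain the maximum, abbreviate $b=b_i$ and $N=N_i$, and take $A=b^p\Pi$.

The operator $b^p$ preserves the range of $\Pi$, and $N^{\underline p}$ commutes with $\Pi$. Therefore
$$A^\dagger[H^\Pi,A]=\Pi\,(b^\dagger)^p[H,b^p]\,\Pi.$$
Also $AA^\dagger\le b^p(b^\dagger)^p=(N+p)^{\underline p}$, and $(N+p)^{\underline p}-N^{\underline p}\le p^2(N+p)^{p-1}$. Since $\beta\ge1$,
$$\langle(b^\dagger)^p[H,b^p]\rangle\ge-p^2\chi^{q-1/2}.\tag{6}$$
We now bound the left side from above, one monomial at a time. Only monomials containing $i$ contribute.

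*Diagonal terms of degree $k$.* A diagonal monomial $E$ is a nondecreasing function of $N$, so
$$(b^\dagger)^p[E,b^p]=N^{\underline p}\big(E(N-p)-E(N)\big)\le0.$$
Those with nonnegative coefficients can thus be dropped. We keep the on-site term $E=N^{\underline r}$, for which this operator is at most $-rpN^{\underline q}\le-rp(N-q)_+^q$.

*All other terms.* For $a=(\mu,\nu)$, the identity
$$b^p(b^\dagger)^{\mu_i}=\sum_s s!\binom ps\binom{\mu_i}s(b^\dagger)^{\mu_i-s}b^{p-s}$$
expresses $(b^\dagger)^p[E_a,b^p]$ as a combination of words of degree $2p+|a|-2s$, with $s\ge1$. The coefficients have absolute sum at most $(1+p)^k$.

The degree equals $2q$ only if $|a|=k$ and $s=1$, in which case the coefficient is at most $2rp$ in magnitude. Otherwise the degree is at most $2q-1$. By (4) and Jensen's inequality, a word of degree $j\le2q$ has expectation at most $\chi^{j/2}$ in magnitude.

*Conclusion.* Substituting these bounds in (6) and using Definition 1,
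$$urp\Big(\langle(N-q)_+^q\rangle-\tfrac14\chi^q\Big)\le\big(d(1+p)^k+p^2\big)\chi^{q-1/2}\le2d(2q)^k\chi^{q-1/2}.$$
Suppose $\chi\ge6q^2$. Minkowski's and Bernoulli's inequalities give
$$\langle(N-q)_+^q\rangle\ge(\chi-3q)^q\ge\chi^q/2,$$
and hence $\sqrt\chi\le8d(2q)^k/u$. In all cases, then,
$$\chi\le\max\{6q^2,\ (8d/u)^2(2q)^{2k}\}.$$
Moments of order $q<r$ follow by monotonicity. ∎

### Proof of Proposition 2

Let $H_\omega=\omega N+N^{\underline2}$ for $\omega\in[1/2,1]$. Its Gibbs states are diagonal and form an exponential family in $\omega$. The partition function is at least $1$, so
$$\operatorname{Var}_\omega(N)\le\sum_{x\ge1}x^2e^{-\beta x/2}=O(e^{-\beta/2}).$$
The relative entropy between $\omega=1/2$ and $\omega=1/2+3\epsilon$ is at most
$$\tfrac12(3\beta\epsilon)^2\sup_\omega\operatorname{Var}_\omega(N)=O(\beta^2\epsilon^2e^{-\beta/2}).$$
A learner with accuracy $\epsilon$ distinguishes these two states. Additivity of relative entropy and Pinsker's inequality give the bound. ∎

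### Proof of Theorem 2

*An integral of squares.* Put $W(z):=[\Delta,A(z)]$. For $s\in[0,1]$, define the inner product
$$\langle U,V\rangle_s:=\operatorname{Tr}(U^\dagger\sigma^sV\sigma^{1-s}).$$
Since $\pi_x^s\pi_y^{1-s}\ge\min(\pi_x,\pi_y)$, we have $\langle V,V\rangle_s\ge\|V\|_\wedge^2$.

Using $A(t-is)=e^{sG}A(t)e^{-sG}$ and $\sigma\propto e^{-G^*}$,
$$\frac{d}{ds}\,\sigma^sA(t-is)\sigma^{1-s}=\sigma^sW(t-is)\sigma^{1-s}.$$
Integrating over $s$ and substituting in (2) gives
$$F_{G,B}(\Delta)=\int_0^1\operatorname{Re}\int g(t)\,\langle W(t),W(t-is)\rangle_s\,dt\,ds.$$

For fixed $s$, the function $z\mapsto\langle W(\bar z),W(z-is)\rangle_s$ is entire and bounded on horizontal strips. On the strip $|\operatorname{Im}z|\le1/2$, the function $g$ is analytic and decays exponentially. We may therefore move the contour to $z=t+is/2$. On that line $\bar z=z-is$, so the inner product is nonnegative. Moreover, for $|y|\le1/2$,
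$$\operatorname{Re}\frac1{\cosh(t+iy)}=\frac{\cosh t\cos y}{\cosh^2t-\sin^2y}\ge\frac{\cos(1/2)}{\cosh t}.$$
It follows that
$$F_{G,B}(\Delta)\ge\cos(1/2)\int_0^1\!\!\int g(t)\,\|W(t-is/2)\|_\wedge^2\,dt\,ds\ \ge\ 0.\tag{7}$$

*The value at the origin.* Let $w:=\|W(0)\|_\wedge$. By (1), $\|A\|\le L$, so $w\le2DL$. Set
$$\zeta:=\frac{w}{32DL^2}\le\frac1{16L}.$$
For $|z|\le\zeta$,
$$\|W(z)-W(0)\|\le2D\,(e^{2L\zeta}-1)\,L\le8DL^2\zeta=w/4.$$
Restrict (7) to $|t|\le\zeta/2$ and $0\le s\le\zeta$. This region has area $\zeta^2$, and on it $\cos(1/2)g(t)\ge1/4$. Thus
$$F_{G,B}(\Delta)\ge\frac{\zeta^2}4\Big(\frac w2\Big)^2=\frac{\|[\Delta,A]\|_\wedge^4}{2^{14}L^4D^2}.\tag{8}$$

*Removing the filter.* Let $A'$ be the matrix (1) built from $B^\dagger$. Since $\tanh$ is odd, $A+(A')^\dagger=B$. The norm $\|\cdot\|_\wedge$ is invariant under adjoints, so
$$\|[\Delta,B]\|_\wedge\le\|[\Delta,A]\|_\wedge+\|[\Delta,A']\|_\wedge.$$
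Apply (8) to the larger of the two terms. ∎

### Proof of Lemma 1

Let $\gamma:=\operatorname{Tr}\rho(1-\Pi)$ and $q:=\lfloor(M/eK)^{1/K}\rfloor$. By Assumption 1 and Markov's inequality, $\gamma\le ne^{-q}$. This is at most $1/2$ for the stated $M$. Let $\rho'$ and $\rho''$ be the normalized compressions of $\rho$ to the ranges of $\Pi$ and $1-\Pi$.

*Energy.* Every eigenvector $\psi$ of $H$ has positive weight in $\rho$, so all its number moments are finite. By (4), $E_a\Pi\psi$ converges as $M\to\infty$. Since $H$ is closed, $H\psi=\sum_a\theta_a^*E_a\psi$, and so $\operatorname{Tr}\rho H=\sum_a\theta^*_a\operatorname{Tr}\rho E_a$.

Write $E_a-\Pi E_a\Pi=(1-\Pi)E_a+\Pi E_a(1-\Pi)$. By Cauchy–Schwarz and (4),
$$|\operatorname{Tr}\rho(E_a-\Pi E_a\Pi)|\le\sqrt\gamma\,\big(\|E_a\rho^{1/2}\|_2+\|E_a^\dagger\Pi\rho^{1/2}\|_2\big)\le C\sqrt\gamma.$$
Also $|\operatorname{Tr}\rho\,\Pi E_a\Pi|\le C$, and there are at most $dn$ nonzero terms. Hence
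$$|\operatorname{Tr}\rho'H-\operatorname{Tr}\rho H|\le Cn\sqrt\gamma.$$

*Entropy.* Comparison with the state proportional to $e^{-\sum_iN_i}$ shows that $S(\tau)\le\sum_i\operatorname{Tr}\tau(1+N_i)$ for every state $\tau$. By Cauchy–Schwarz, $\gamma S(\rho'')\le Cn\sqrt\gamma$.

Dephasing with respect to $\{\Pi,1-\Pi\}$ does not decrease entropy, and the binary entropy of $\gamma$ is at most $2\sqrt\gamma$. Therefore
$$S(\rho)\le2\sqrt\gamma+S(\rho')+\gamma S(\rho'')\le S(\rho')+Cn\sqrt\gamma.$$

*Conclusion.* By the Gibbs variational principle,
$$\log Z_M\ge S(\rho')-\beta\operatorname{Tr}\rho'H\ge\log Z-C\beta n\sqrt\gamma.$$
Then (5) gives $\|\rho-\sigma\|_1\le C\beta ne^{-q/4}$. This proves the first claim once the constant in the lower bound on $M$ is large enough. The second follows from
$$\operatorname{Tr}\sigma(1+N_i)^{3k}\le\operatorname{Tr}\rho(1+N_i)^{3k}+(1+M)^{3k}\|\rho-\sigma\|_1.\qquad∎$$

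### Proof of Lemma 2

A block-encoding of $X$ with normalization $\ell$ is a unitary whose block on the all-zero ancilla state is $X/\ell$. We use three standard facts (Low and Chuang 2019; Gilyén et al. 2019).

- Block-encodings can be multiplied and linearly combined with polynomial overhead. Normalizations multiply in a product, and add with the absolute coefficients as weights in a linear combination.
- Given a block-encoding of a Hermitian $G$ with normalization $L$, one can implement $e^{itG}$ to error $\eta'$ with $O(L|t|+\log(1/\eta'))$ uses of it.
- The Hadamard test on a state $\tau$ returns a sign with mean $\operatorname{Re}\operatorname{Tr}(\tau X)/\ell$.

A truncated ladder operator acts on $O(\log M)$ qubits and has a block-encoding with normalization $\sqrt M$ and $\mathrm{poly}(M)$ gates. Choose an orthonormal basis $e_1,\dots,e_m$ of $\Theta$ with each vector supported on a set $\{a,\bar a\}$. We then have block-encodings of each $B_a$ with normalization $1$, and of $G(\theta)$ and each $G(e_l)$ with normalization $L$.

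By definition,
$$f(\theta)=\sum_{l,a}F_{G(\theta),B_a}(G(e_l))\,e_l.$$
Insert (1) and $A(-i)=B-A$ into (2), and expand the commutators. Each coefficient becomes an average, over independent $t\sim g$ and $s,s'\sim h$, of $O(1)$ terms $\operatorname{Re}\operatorname{Tr}(\sigma X)$ with real weights of magnitude at most $1$. Each $X$ is a product of one factor $G(e_l)$, at most two factors $G(\theta)$, the factors $B_a$ and $B_a^\dagger$, and $O(1)$ evolutions under $G(\theta)$ for times at most $|t|+|s|+|s'|$. It therefore has normalization at most $L^3$.

Draw $l$, $a$ and one of these terms uniformly, draw $t,s,s'$, and run the Hadamard test. Output the suitably rescaled sign times $e_l$. On input $\sigma$, this is an unbiased estimate of $f(\theta)$ with norm at most $Q=O(m^2L^3)$.

The actual input is a copy of $\rho$, replaced by the vacuum if some $N_i$ exceeds $M$. This channel fixes $\sigma$, so the resulting bias is at most $Q\|\rho-\sigma\|_1$.

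Both $g$ and $h$ have exponential tails, so we may output $0$ when a sampled time exceeds $O(\log(1/\eta))$. We implement the sampling, gates and evolutions to precision $\eta/\mathrm{poly}(m,L,\log(1/\eta))$. Together these changes add bias at most $Q\eta/2$. ∎

### Proof of Lemma 3

By (4) and Lemma 1, every shift $X$ of degree at most $3k$ satisfies
$$\|X\sigma^{1/2}\|_2\le C.\tag{9}$$

*Differentiation.* Let $a=(\mu,\nu)$ and $j=|a|$. Let $\xi_1,\dots,\xi_j$ list first $\nu_i$ copies of each $b_i^\dagger$, and then $\mu_i$ copies of each $b_i$. Define
$$P:=[\cdots[[H(v),\xi_1],\xi_2]\cdots,\xi_j].$$
On normal-ordered polynomials, $[\cdot,b_i^\dagger]=\partial/\partial b_i$ and $[\cdot,b_i]=-\partial/\partial b_i^\dagger$. In multi-index notation,
$$P=\pm\sum_{a'\ge a}\frac{a'!}{(a'-a)!}\,v_{a'}E_{a'-a}.$$
The term $a'=a$ is $a!\,v_a$ times the identity. Every other $a'$ has larger degree and contains a fixed mode of $a$. By (9),
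$$|v_a|\le|\operatorname{Tr}\sigma P|+C\|v_{>j}\|_{\rm loc}.\tag{10}$$

*Reduction to single commutators.* For $J\subseteq[j]$, let $\xi_J$ be the product of the $\xi_l$ with $l\in J$, in increasing order. Let $\xi'_J$ be the product of the remaining ones, in decreasing order. Expanding the nested commutator gives
$$P=\sum_J(-1)^{j-|J|}\,\xi'_J\,H(v)\,\xi_J.$$
The same expansion with the identity in place of $H(v)$ gives $\sum_J(-1)^{j-|J|}\xi'_J\xi_J=0$. Hence
$$P=\sum_{J\neq\emptyset}(-1)^{j-|J|}\,\xi'_J\,[H(v),\xi_J].\tag{11}$$
By our ordering, each $\xi_J$ is a monomial with index in $\mathcal I$.

*Inserting the cutoff.* Let $X_1,X_2,X_3$ be words of degree at most $k$, possibly empty. The difference
$$X:=(X_1X_2X_3)^\Pi-X_1^\Pi X_2^\Pi X_3^\Pi$$
is a shift. It satisfies $X=X\Pi'$, where $\Pi'$ projects onto the Fock states in which one of the at most $3k$ modes involved has occupation above $M-3k$.

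By Markov's inequality and $M\ge6k$, we have $\operatorname{Tr}\sigma\Pi'\le C/M^2$. Cauchy–Schwarz and (9) then give $|\operatorname{Tr}\sigma X|\le C/M$.

Since $\Pi$ is a tensor product over modes, words on disjoint modes commute both before and after the cutoff. The monomials of $H(v)$ that meet $\xi_J$ have total absolute coefficient at most $k\|v\|_{\rm loc}$. Put $U^\dagger:=(\xi'_J)^\Pi$ and $V:=[H(v)^\Pi,\xi_J^\Pi]$. Then
$$\big|\operatorname{Tr}\sigma\,\xi'_J[H(v),\xi_J]\big|\le|\operatorname{Tr}\sigma U^\dagger V|+C\|v\|_{\rm loc}/M.\tag{12}$$

*Splitting the energies.* In an eigenbasis of $\sigma$,
$$\operatorname{Tr}\sigma U^\dagger V=\sum_{x,y}\pi_y\overline{U_{xy}}V_{xy}.$$
If $|\log(\pi_x/\pi_y)|\le\Omega$, then $\pi_y\le e^\Omega\min(\pi_x,\pi_y)$. Otherwise $|U_{xy}|\le|[G^*,U]_{xy}|/\Omega$. Cauchy–Schwarz on each part gives
$$|\operatorname{Tr}\sigma U^\dagger V|\le e^{\Omega/2}\,\|U\sigma^{1/2}\|_2\,\|V\|_\wedge+\frac\beta\Omega\,\|[H^\Pi,U]\sigma^{1/2}\|_2\,\|V\sigma^{1/2}\|_2.$$

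The commutator $[H^\Pi,U]$ is a combination of shifts of degree at most $2k$, with total absolute coefficient at most $2kd$. The same holds for $V$, with total at most $2k\|v\|_{\rm loc}$. By (9) and $\|V\|_\wedge\le\mathcal N(v)$,
$$|\operatorname{Tr}\sigma U^\dagger V|\le Ce^{\Omega/2}\mathcal N(v)+C\frac\beta\Omega\|v\|_{\rm loc}.$$
Combine this with (10), (11) and (12), summing over the fewer than $2^k$ sets $J$. ∎

### Proof of Theorem 1

*Parameters.* The algorithm runs for $\ell:=\lceil\log_2(R_0/\epsilon)\rceil$ rounds. Take $\Gamma:=3nR_0$, and let $L$ and $Q$ be as in Lemma 2. Set
$$\Omega:=2\beta\lambda^{k+1},\qquad\kappa:=\lambda^{-k-1}e^{-\Omega/2},\qquad Q':=2^{20}n^2M^{3k}L^4,$$
$$\eta:=\frac{\kappa^4\epsilon}{6nQQ'},\qquad T:=\Big\lceil\eta^{-2}\big(1+\sqrt{8\log(\ell/\delta)}\big)^2\Big\rceil,\qquad\alpha:=\frac{2nR}{Q\sqrt T}.$$

We have $\log(1/\eta)\le C(\beta+\log(nM/\epsilon))$. Choose $M:=\lceil(C_2(\beta+\log(n/\epsilon)))^K\rceil$ for a sufficiently large constant $C_2$. Then Lemma 1 applies, $M\ge2\lambda^{k+1}$, and $\|\rho-\sigma\|_1\le\eta/2$. Each estimate from Lemma 2 therefore has bias at most $Q\eta$.

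We show by induction that $\|\hat\theta-\theta^*\|_\lambda\le R$, with failure probability at most $\delta/\ell$ per round. This holds initially by the choice of $R_0$. Suppose it holds at the start of a round, so that $\theta^*\in\mathcal B$.

*The mean update.* Let $\theta\in\mathcal B$ and $v:=\theta-\theta^*$. Then $\|v\|_\lambda\le2R$. Since $\lambda\ge2$,
$$\|v\|_{\rm loc}\le2R,\qquad\|v_{>j}\|_{\rm loc}\le4R\lambda^{-j-1},\qquad\|v\|_2\le\|v\|_1\le2nR.\tag{13}$$
In particular, $\|\theta\|_1\le\Gamma$, $\|G(\theta)\|\le L$ and $\|G(v)\|\le D:=2nR\beta M^{k/2}$.

Apply Theorem 2 with $\Delta=G(v)$. All terms in the definition of $\langle f(\theta),v\rangle$ are nonnegative, and $B_a^\dagger=B_{\bar a}$. Thus
$$\langle f(\theta),v\rangle\ge\frac{\big(\beta M^{-k/2}\mathcal N(v)\big)^4}{2^{18}L^4D^2}\ge\frac{\mathcal N(v)^4}{Q'R^2}.\tag{14}$$

*The stochastic iterates.* Let $\theta_1,\dots,\theta_T$ be the iterates, let $\hat f_t$ be the estimate at $\theta_t$, and put $v_t:=\theta_t-\theta^*$. We use the usual analysis of projected steps (Zinkevich 2003). Projection onto $\mathcal B$ does not increase the distance to $\theta^*$, so
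$$\|v_{t+1}\|_2^2\le\|v_t\|_2^2-2\alpha\langle\hat f_t,v_t\rangle+\alpha^2Q^2.$$
Summing over $t$ gives
$$\frac1T\sum_t\langle\hat f_t,v_t\rangle\le\frac{2nRQ}{\sqrt T}.$$

The projection is a second-order cone program. In time $\mathrm{poly}(m,\log T)$ we can find a point of $\mathcal B$ within $\epsilon\eta/\sqrt T$ of its solution. Using that point instead adds at most $2nRQ\eta$ to the last bound.

The bias of $\hat f_t$ contributes at most another $2nRQ\eta$. The martingale differences $\langle\mathbb E[\hat f_t\mid\theta_t]-\hat f_t,v_t\rangle$ are bounded by $4nRQ$. By Azuma's inequality, with probability at least $1-\delta/\ell$,
$$\frac1T\sum_t\langle f(\theta_t),v_t\rangle\le2nRQ\Big(2\eta+\frac{1+\sqrt{8\log(\ell/\delta)}}{\sqrt T}\Big)\le6nRQ\eta.$$

The function $\mathcal N^4$ is convex. By (14) and $\epsilon<R$, the error $\bar v:=\bar\theta-\theta^*$ therefore satisfies
$$\mathcal N(\bar v)^4\le6nQQ'\eta R^3\le\kappa^4R^4.$$

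*Thresholding.* Apply Lemma 3 and (13) to $\bar v$. For $|a|=j$,
$$|\bar v_a|\le C_1\big(4R\lambda^{-j-1}+2R\lambda^{-k-1}+R\lambda^{-k-1}\big)\le8C_1R\lambda^{-j-1}=\frac{R\lambda^{-j}}{4d}.$$
The right side is the threshold in step 2. Every coefficient with $\theta_a^*=0$ is therefore set to zero, and every other coefficient has error at most twice the threshold.

Each mode occurs in at most $d$ true monomials, so the new estimate satisfies
$$\|(\hat\theta-\theta^*)_{=j}\|_{\rm loc}\le R\lambda^{-j}/2\qquad\text{for all }j.$$
That is, $\|\hat\theta-\theta^*\|_\lambda\le R/2$, which completes the induction.

By a union bound, all rounds succeed with probability at least $1-\delta$. At the end, $\|\hat\theta-\theta^*\|_\infty\le R\le\epsilon$ and $\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta^*$.

*Cost.* The algorithm uses $\ell T$ copies, and spends time $\mathrm{poly}(m,L,\log T)$ on each. We have $\kappa^{-1}\le e^{C\beta}$. Each of $m,L,Q,Q'$ is at most $C(\beta nM)^{O(k)}$, with an absolute constant in the exponent. Finally, $M\le C(\beta+\log(n/\epsilon))^K$. Substituting these bounds gives the stated complexity. ∎
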